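\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\onehalfspacing

\title{A Short Convergence Proof for the Xu--Xuan Minimax Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof that every accumulation point of the
minimax algorithm of Xu and Xuan is stationary. The proof needs only
continuous differentiability. It rests on one extremal choice of an active
function and on the mean value theorem. It also avoids an intermediate
claim of the original proof, which we show to be false. For strictly convex
problems, convergence to the minimizer follows whenever a minimizer exists.
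\end{abstract}

\section{Introduction}

When training data come from several groups with different distributions,
a model with small average loss may still fit one group badly. One remedy,
studied by Xu and Xuan in~\cite{XX19}, is to minimize the largest of the
group losses. This amounts to minimizing a maximum $\Phi$ of finitely many
smooth functions.

In~\cite{XX25}, the same authors give an algorithm for this problem. It
obtains a direction $d_k$ from a quadratic program (QP) and then backtracks,
using an Armijo test with the directional derivative $\Phi'(x_k;d_k)$. Their
main theorem~\cite[Theorem 4.6]{XX25} says that accumulation points of the
iterates are stationary, and they deduce convergence in the strictly convex
case~\cite[Theorem 4.7]{XX25}. Their argument is the only one we know for
this algorithm. It uses Sion's minimax theorem, several estimates with a
modulus of continuity, the claim that $\Phi'(x_k;d_k)\to0$, and a final
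perturbation argument. That claim is false (Remark~\ref{rem:false}).

The direction is that of Pshenichnyi's linearization method
(see~\cite{WP,Polak}, and~\cite{Han} for variable metric versions). The
classical convergence theory uses a different line search, which compares
the actual decrease with the decrease of a linearized model (see
e.g.~\cite{Burke} and~\cite[Section 4]{BE}). The model decrease is
continuous in $x$, whereas $\Phi'(x;d)$ need not be. The difference matters:
the classical test works for all line search constants in $(0,1)$, and the
test of~\cite{XX25} does not (Remark~\ref{rem:sharp}).

In this paper, we prove the main theorem of~\cite{XX25} directly, for the
same line search and under weaker hypotheses. No duality theorem or uniform
estimate is needed. Among the functions that are active along a subsequence
tending to a nonstationary point, we select the one that decreases most
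slowly in the limiting search direction. A single rejected trial step then
produces another such function that decreases still more slowly, which is a
contradiction.

Lemma~\ref{lem:dd} and Theorems~\ref{thm:dir} and~\ref{thm:ls} below are
standard facts (see~\cite{DM,Polak}), and we include their short proofs.
Passing to the limit in the last rejected step is the usual way to analyze
Armijo's rule~\cite[Section 1.2]{Bertsekas}. What we add is the extremal
choice, together with the splitting of the rejected step at the accepted
point.

\section{Preliminaries}

The problem is
\[
\min_{x\in\mathbb{R}^n}\Phi(x),\qquad \Phi(x)=\max_{1\le j\le N}f_j(x),
\]
and our only standing hypothesis is the following.

\medskip
\textbf{(H)} $f_j\in C^1(\mathbb{R}^n)$ for $1\le j\le N$.
\medskip

\noindent
In~\cite{XX25} it is also assumed that the $f_j$ are bounded below (H1) and
that their gradients have a common modulus of continuity (H2).

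Write $\Lambda(x)=\{j: f_j(x)=\Phi(x)\}$ for the set of indices that are
\emph{active} at $x$. By continuity,
\begin{equation}\label{eq:active}
\Lambda(y)\subset\Lambda(x)\quad\text{for all $y$ sufficiently close to $x$.}
\end{equation}

\begin{definition}
Put $\Phi'(x;d)=\lim_{t\to0+}(\Phi(x+td)-\Phi(x))/t$. A point $x$ is
\emph{stationary} if $\Phi'(x;d)\ge0$ for every $d\in\mathbb{R}^n$.
\end{definition}

\begin{lemma}\label{lem:dd}
This limit always exists, and
$\Phi'(x;d)=\max_{j\in\Lambda(x)}\langle\nabla f_j(x),d\rangle$.
\end{lemma}

\begin{proof}
For small $t>0$, \eqref{eq:active} gives
\[
\Phi(x+td)-\Phi(x)=\max_{j\in\Lambda(x)}\bigl(f_j(x+td)-f_j(x)\bigr).
\]
Divide by $t$ and let $t\to0+$.
\end{proof}

\section{Algorithm}

We now recall the algorithm of~\cite{XX25}. Let $f=(f_1,\dots,f_N)^T$, let
$G(x)$ be the $N\times n$ matrix with rows $\nabla f_j(x)^T$, and set
\[
Q_x(\lambda)=\tfrac12\|G(x)^T\lambda\|^2-f(x)^T\lambda,\qquad
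S=\Bigl\{\lambda\in\mathbb{R}^N:\lambda_j\ge0,\ \sum_j\lambda_j=1\Bigr\}.
\]

\renewcommand{\thealgorithm}{X}
\begin{algorithm}[H]
\caption{(Xu and Xuan)}
\begin{algorithmic}[1]
\State Fix $x_0\in\mathbb{R}^n$ and $c,\sigma\in(0,1)$.
\For{$k=0,1,2,\dots$}
  \State Take a minimizer $\lambda$ of $Q_{x_k}$ on $S$, and put
         $p_k=-G(x_k)^T\lambda$.
  \If{$p_k=0$}
    \State Put $d_k=0$ and $\alpha_k=1$.
  \Else
    \State Put $d_k=p_k/\|p_k\|$.
    \State Let $\alpha_k$ be the first $\alpha$ among
           $1,\sigma,\sigma^2,\dots$ such that
    \begin{equation}\label{eq:test}
    \Phi(x_k+\alpha d_k)-\Phi(x_k)<c\alpha\,\Phi'(x_k;d_k).
    \end{equation}
  \EndIf
  \State Put $x_{k+1}=x_k+\alpha_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The values fixed in~\cite{XX25} are $x_0=0$ and $c=\sigma=\frac12$. Our proof
covers every $x_0$ and all $c\le\sigma$. As in the convergence analysis
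of~\cite{XX25}, the QP is solved exactly; the solver tolerance listed in the
pseudocode there enters neither analysis.
\end{remark}

\section{Convergence Analysis}

We treat in turn the direction, the line search, the accumulation points and
the convex case.

\begin{theorem}\label{thm:dir}
The vector $p(x)=-G(x)^T\lambda$ is the same for all minimizers $\lambda$ of
$Q_x$ on $S$. It is continuous in $x$, and
\begin{equation}\label{eq:descent}
\langle\nabla f_j(x),p(x)\rangle\le-\|p(x)\|^2
\qquad\text{for all } j\in\Lambda(x).
\end{equation}
If $p(x)=0$, then $x$ is stationary.
\end{theorem}

\begin{proof}
If two minimizers had different values of $G(x)^T\lambda$, their midpoint
would be strictly better, because $\|\cdot\|^2$ is strictly convex. So $p$ is
well defined. If $y_\nu\to x$ and $\lambda^\nu$ minimizes $Q_{y_\nu}$, then
every accumulation point of $\{\lambda^\nu\}$ minimizes $Q_x$, since $Q$ is
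jointly continuous. As $S$ is compact, this gives $p(y_\nu)\to p(x)$.

Write $p=p(x)$ and let $j\in\Lambda(x)$. At a minimizer $\lambda$, the
gradient of $Q_x$ is $-G(x)p-f(x)$, and the derivative towards the $j$th
vertex of $S$ is nonnegative. This is the first inequality in
\[
\langle\nabla f_j(x),p\rangle+\|p\|^2\le f(x)^T\lambda-\Phi(x)\le0,
\]
and \eqref{eq:descent} follows. If $p=0$, then $f(x)^T\lambda=\Phi(x)$, so
$\lambda$ is supported on $\Lambda(x)$. Hence
$\Phi'(x;d)\ge\sum_j\lambda_j\langle\nabla f_j(x),d\rangle
=-\langle p,d\rangle=0$ for every $d$.
\end{proof}

\begin{theorem}\label{thm:ls}
Each line search stops after finitely many trials, and
\begin{equation}\label{eq:decrease}
\Phi(x_k)-\Phi(x_{k+1})\ge c\,\alpha_k\|p_k\|.
\end{equation}
\end{theorem}

\begin{proof}
This is trivial if $p_k=0$. Otherwise $\Phi'(x_k;d_k)\le-\|p_k\|<0$ by
Lemma~\ref{lem:dd} and \eqref{eq:descent}. Thus
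$\Phi'(x_k;d_k)<c\,\Phi'(x_k;d_k)$, so \eqref{eq:test} holds for all small
$\alpha>0$. Taking $\alpha=\alpha_k$ in \eqref{eq:test} gives
\eqref{eq:decrease}.
\end{proof}

The main theorem comes next. Its case $c=\sigma=\frac12$
contains~\cite[Theorem 4.6]{XX25}.

\begin{theorem}\label{thm:main}
Assume \textup{(H)} and $c\le\sigma$. Then every accumulation point $\bar x$
of $\{x_k\}$ is stationary.
\end{theorem}

\begin{proof}
Suppose that $\bar x$ is not stationary. By Theorem~\ref{thm:dir},
$p(\bar x)\neq0$, and the slopes
\[
s_j=\langle\nabla f_j(\bar x),\bar d\rangle,\qquad
\text{where }\bar d=p(\bar x)/\|p(\bar x)\|,
\]
are negative for all $j\in\Lambda(\bar x)$.

Call an index \emph{recurrent} if it is active at every term of some
subsequence of $\{x_k\}$ that converges to $\bar x$. Recurrent indices exist
because $N$ is finite, and they lie in $\Lambda(\bar x)$ by
\eqref{eq:active}. \emph{Choose a recurrent index $i$ with $s_i$ as large as
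possible}, and let $k\to\infty$ along a corresponding subsequence. By
continuity of $p$, we have $p_k\to p(\bar x)$ and $d_k\to\bar d$.

The full sequence of values of $\Phi$ is nonincreasing, so it converges to
$\Phi(\bar x)$. Hence \eqref{eq:decrease} gives $\alpha_k\to0$ along our
subsequence. For large $k$, the trial point
\[
y_k=x_k+\sigma^{-1}\alpha_kd_k
\]
was therefore tested and rejected. Both $x_{k+1}$ and $y_k$ tend to $\bar x$.
Pass to a further subsequence on which a fixed index $l$ is active at
$x_{k+1}$ and a fixed index $m$ is active at $y_k$. Then $l$ is recurrent and
$m\in\Lambda(\bar x)$, so
\[
s_l\le s_i\qquad\text{and}\qquad s_m<0.
\]

Since $i\in\Lambda(x_k)$, Lemma~\ref{lem:dd} and the rejection of $y_k$ give
\begin{align*}
\frac c\sigma\,\alpha_k\langle\nabla f_i(x_k),d_k\rangle
&\le\Phi(y_k)-\Phi(x_k)\\
&=\bigl[\Phi(x_{k+1})-\Phi(x_k)\bigr]+\bigl[\Phi(y_k)-\Phi(x_{k+1})\bigr]\\
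&\le\bigl[f_l(x_{k+1})-f_l(x_k)\bigr]+\bigl[f_m(y_k)-f_m(x_{k+1})\bigr].
\end{align*}
Here $x_{k+1}-x_k=\alpha_kd_k$ and $y_k-x_{k+1}=(\sigma^{-1}-1)\alpha_kd_k$.
Apply the mean value theorem to the last two brackets, divide by $\alpha_k$,
and pass to the limit. We obtain
\[
\frac c\sigma\,s_i\le s_l+(\sigma^{-1}-1)\,s_m<s_i .
\]
This is impossible, because $s_i<0$ and $c\le\sigma$.
\end{proof}

\begin{theorem}\label{thm:convex}
Assume \textup{(H)} and $c\le\sigma$, and let every $f_j$ be strictly convex.
If $\Phi$ has a global minimizer $x^*$, then $x_k\to x^*$. If it has none,
then $\|x_k\|\to\infty$.
\end{theorem}

\begin{proof}
The function $\Phi$ is strictly convex. By Theorem~\ref{thm:main}, any
accumulation point $\bar x$ satisfies
$\Phi(y)-\Phi(\bar x)\ge\Phi'(\bar x;y-\bar x)\ge0$ for all $y$, so it is a
minimizer. This proves the second assertion.

If $x^*$ exists, it is unique, so
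$\mu=\min_{\|u\|=1}\Phi(x^*+u)-\Phi(x^*)>0$. By convexity,
$\Phi(x)\ge\Phi(x^*)+\mu\|x-x^*\|$ whenever $\|x-x^*\|\ge1$. Since
$\Phi(x_k)\le\Phi(x_0)$, the sequence $\{x_k\}$ is bounded. Its only
accumulation point is $x^*$, so it converges to $x^*$.
\end{proof}

The proofs are now complete. The following three examples explain how they
relate to the statements in~\cite{XX25}. Each satisfies (H1) and (H2), with
$n=1$ and $x_0=0$.

\begin{remark}
The statement of~\cite[Theorem 4.7]{XX25} presupposes that a global minimizer
exists. This does not follow from its hypotheses, as $N=1$ and
$f_1(x)=\log(1+e^x)$ show. Theorem~\ref{thm:convex} gives its conclusion in
every case where there is a minimizer.
\end{remark}

\begin{remark}\label{rem:false}
The claim $\Phi'(x_k;d_k)\to0$ of~\cite[Theorem 4.5]{XX25} is false. Take
$c=\sigma=\frac12$ and $f_{1,2}(x)=(x-\frac13\pm1)^2$, so that
$\Phi(x)=(|x-\frac13|+1)^2$. Every iterate is a dyadic rational, so
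$x_k\ne\frac13$. Thus $\Phi$ is differentiable at $x_k$, with derivative
greater than $2$ in absolute value. By Theorem~\ref{thm:dir}, $d_k=\pm1$ is a
descent direction, so $\Phi'(x_k;d_k)<-2$ for all $k$. The proof
in~\cite{XX25} evaluates $\Phi$ at the rejected point $y_k$ using only the
indices in $\Lambda(x_k)$, although none of them need be active at $y_k$.
\end{remark}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:main} fails for every pair $c>\sigma$. Choose a positive
integer power $q$ of $\sigma$ with $c-q\ge\sigma$. Put $z=1/(1-q)$ and
\[
f_1(x)=h(z-x),\qquad f_2(x)=q\,h(z-x),\qquad
h(t)=\begin{cases}t,&t\ge-1,\\ e^{t+1}-2,&t<-1.\end{cases}
\]
Both $f_1'$ and $f_2'$ are negative everywhere, so no point is stationary and
$d_k=1$ for all $k$. Suppose that $z-x_k=q^kz$, as is true for $k=0$. Then
$\Phi(x_k)=q^kz$ and $\Phi'(x_k;1)=-1$. For $0<\alpha\le1$, the test
\eqref{eq:test} reads
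\[
\max\{q^kz-\alpha,\ q(q^kz-\alpha)\}<q^kz-c\alpha,
\]
which is equivalent to $(c-q)\alpha<q^k$. This holds for $\alpha=q^k$ and
fails for $\alpha\ge q^k/\sigma$. Hence $\alpha_k=q^k$ and
$z-x_{k+1}=q^{k+1}z$. By induction, $x_k$ converges to the nonstationary
point $z$.
\end{remark}

\section{Conclusions}

The accumulation points of Algorithm X are stationary for all continuously
differentiable $f_j$, provided that $c\le\sigma$. This condition is sharp,
and the constants of~\cite{XX25} satisfy it. For those constants, the proof
comes down to the impossible inequality $s_i\le s_l+s_m<s_i$ between three
slopes.

\begin{thebibliography}{9}

\bibitem{Bertsekas}
D.~P. Bertsekas.
\emph{Nonlinear Programming}. Second edition, Athena Scientific, 1999.

\bibitem{Burke}
J.~V. Burke.
Descent methods for composite nondifferentiable optimization problems.
\emph{Mathematical Programming}, 33:260--279, 1985.

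\bibitem{BE}
J.~V. Burke and A.~Engle.
Line search and trust-region methods for convex-composite optimization.
arXiv:1806.05218, 2018.

\bibitem{DM}
V.~F. Dem'yanov and V.~N. Malozemov.
\emph{Introduction to Minimax}. Wiley, 1974.

\bibitem{Han}
S.-P. Han.
Variable metric methods for minimizing a class of nondifferentiable
functions. \emph{Mathematical Programming}, 20:1--13, 1981.

\bibitem{Polak}
E.~Polak.
\emph{Optimization: Algorithms and Consistent Approximations}.
Springer, 1997.

\bibitem{WP}
E.~J. Wiest and E.~Polak.
On the linear convergence of the Pshenichnyi method of linearizations.
Memorandum UCB/ERL M89/55, University of California, Berkeley, 1989.

\bibitem{XX19}
Q.~Xu and X.~Xuan.
Nonlinear regression without i.i.d.\ assumption.
\emph{Probability, Uncertainty and Quantitative Risk}, 4:1--15, 2019.

\bibitem{XX25}
Q.~Xu and X.~Xuan.
A robust algorithm for non-IID machine learning problems with convergence
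analysis. arXiv:2507.00810, 2025.

\end{thebibliography}

\end{document}
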